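\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Convergence without boundedness assumptions for maximum likelihood inference with multiaffine variable relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood problems with multiaffine variable relations often have unbounded level sets, and some have no solution. Convergence theorems for alternating methods usually assume this difficulty away. The Alternating and Iteratively-Reweighted Least Squares (AIRLS) algorithm of Brouillon, D\"orfler and Ferrari-Trecate was stated to converge without such an assumption, but its iterates can cycle or diverge. We show that an anchored version of AIRLS satisfies an unconditional theorem. It covers every multiaffine model, every initial point, and a class of densities containing all generalized normal distributions. The residuals converge to a stationary point of the exact, unsmoothed likelihood, at a power-law rate in the number of least squares solves. The parameters converge too, unless the limit lies in an exceptional set of lower dimension. This set is empty for low-rank matrix, Tucker and tensor-train regressions with injective design. Finally, no method that updates one block at a time can guarantee a problem-independent exponent in the rate.
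\end{abstract}

\section{Introduction}

Errors-in-variables identification, subspace fitting and low-rank tensor regression all lead to likelihoods whose residuals are affine in each block of unknowns. \citet{brouillon} proposed to maximize such likelihoods with AIRLS, which solves one weighted least squares problem per block. Their main result (Theorem 1) states that AIRLS converges to a fixed point whenever the residuals follow Generalized Normal Distributions (GNDs). It concerns a likelihood smoothed by a fixed amount and gives no rate. The authors name other distributions and the speed of convergence as open questions.

The appeal of that statement is that it assumes nothing about the iterates. Scaling symmetries make the level sets of many multiaffine models unbounded, and a maximum likelihood estimate may fail to exist for a set of data of positive measure \citep{desilva}. However, the statement does not hold as written. Section~\ref{sec:problem} gives small Gaussian problems on which AIRLS cycles or diverges.

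The general theory of block methods does not fill this gap. The Kurdyka--{\L}ojasiewicz analyses of \citet{abs}, \citet{xuyin} and \citet{palm} prove the convergence of \emph{bounded} sequences. \citet{peng} obtain sublinear stationarity rates for block methods, including reweighted least squares. Convergence of the whole sequence under vanishing smoothing was proved recently by \citet{tao}, on a compact set with convex nonsmooth terms, and by \citet{xulipong}, with rates, for bounded sequences and weakly convex costs. Neither covers GND exponents below one.

More is known for least squares costs. \citet{uschmajew} proves that alternating least squares converges for rank-one approximation, and for other formats after adding a fixed regularizer. \citet{espig} assume bounded parameters and a rank condition. \citet{mcclatchey} treats diverging parameters under descent conditions and a condition on the direction of approach to a singularity. In related directions, \citet{yang} studies a controlled block proximal method without assuming coercivity or bounded iterates, and \citet{nonosc} concerns gradient trajectories in continuous time. We know of no earlier theorem that makes the fitted values of a block method converge on every multiaffine model, even for Gaussian noise.

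This paper makes four contributions. First, we add an anchoring term of arbitrarily small weight to AIRLS and adapt the smoothing. Each update remains one linear solve of the same size. Second, we prove that the residuals of this algorithm always converge, at a rate $O(k^{-\gamma})$, to a stationary point of the exact likelihood (Theorem~\ref{thm:main}). We assume no boundedness, no rank condition and no existence of an estimate, and we allow every GND exponent as well as many other densities. Third, we prove that the parameters converge unless the limit belongs to a lower-dimensional set determined by the residual map (Theorem~\ref{thm:sigma}). This set is empty for tensor networks on trees with injective design (Corollary~\ref{cor:tree}). Fourth, we show that the rate is linear in smooth nondegenerate cases, and that in general every block method needs a problem-dependent exponent $\gamma$.

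Several ingredients are borrowed. Proximal terms on the fitted model appear in \citet{chretien}, expanding balls in stochastic approximation \citep{hfchen}, and adaptive smoothing in \citet{xchen}. We use the curve selection method of \citet{kurdyka}, treat the smoothing level as a variable as in \citet{tao}, and sum the steps as in \citet{attouchbolte}. The new elements are a {\L}ojasiewicz inequality that stays valid when the parameters diverge, and a rule for enlarging the ball that makes this inequality applicable.

Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:algo} contains the algorithm and the main theorem. Section~\ref{sec:bounded} studies the boundedness and optimality of the estimates, and Section~\ref{sec:speed} the speed of convergence. Applications follow in Section~\ref{sec:appl} and conclusions in Section~\ref{sec:concl}.

\subsection{Preliminaries and notations}

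Norms are Euclidean or spectral, and $\Pi_\rho$ is the projection on the ball $\{\|x\|\le\rho\}$. The letters $K$ and $c$ denote positive constants that may change from line to line but never depend on an iteration counter.

A vector $x\in\R^n$ is split into blocks $x_1,\dots,x_{n_B}$, and $x_{-i}$ collects all blocks except $x_i$. A map $R=(R_1,\dots,R_M):\R^n\to\R^M$ is \emph{multiaffine} if for every $i$ it can be written as
\[
R(x)=C_i(x_{-i})-F_i(x_{-i})\,x_i .
\]
Such a map is polynomial. We write $J(x)$ for its Jacobian, $\M=R(\R^n)$ for its image, and $\overline\M$ for the closure of $\M$.

We call a set or function \emph{definable} if it is first-order definable from the real field, the real powers $t\mapsto t^q$ on $(0,\infty)$, and the restrictions of analytic functions to compact boxes. This structure is o-minimal and polynomially bounded \citep{miller}. We use the following consequences \citep{driesmiller}. A definable subset of $\R$ is a finite union of points and intervals. Every definable family of nonempty sets has a definable selection. A definable $f:(0,\epsilon)\to\R$ is $C^1$ near $0$, and either vanishes near $0$ or satisfies $f(t)\sim f_0t^b$ with $f_0\ne0$ and $b\in\R$.

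In the last case $tf'(t)/f(t)$ has a limit, which equals $b$ by l'H\^opital's rule. Hence, with the notation
\[
\dot u(t):=t\,u'(t),
\]
every definable curve $u$ has the following properties as $t\downarrow0$.
\begin{itemize}
\item[(C1)] $\|\dot u\|=O(\|u\|)$.
\item[(C2)] If $u$ is bounded, then it has a limit $u_0$, and $\|u-u_0\|+\|\dot u\|=O(t^\beta)$ for some $\beta>0$.
\item[(C3)] If $\|u(t)\|=1/t$, then $\dot u=-u+o(\|u\|)$. This is (C2) applied to $tu(t)$.
\end{itemize}

\section{Problem statement}\label{sec:problem}

We study likelihoods of the following form.

\begin{assumption}\label{ass}
The likelihood is proportional to $\prod_{h=1}^M e^{-\ell_h(R_h(x))}$, where $R$ is multiaffine and
\[
\ell_h(y)=\kappa_h|y|^{q_h}+\psi_h(y).
\]
Here $\kappa_h\ge0$, $q_h>0$, the function $\psi_h$ is real analytic on $\R$, and $\ell_h(y)\to\infty$ as $|y|\to\infty$. We set $q_h=2$ if $\kappa_h=0$.
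\end{assumption}

Constant functions $\psi_h$ give the GNDs of \citet{brouillon}. The assumption also covers asymmetric Laplace, Student and logistic densities, and finite Gaussian mixtures. The task is to minimize
\[
G(x)=L(R(x)),\qquad L(r)=\sum_{h=1}^M\ell_h(r_h).
\]

AIRLS updates the blocks in turn by $x_i\gets(F_i^\top WF_i)^\dagger F_i^\top WC_i$. For standard GNDs its weights are $W_h=q_h(R_h(x)^2+\alpha)^{q_h/\bar q-1}$, where $\alpha>0$ is fixed and $\bar q$ is an integer bound on the exponents. If all $q_h$ equal $\bar q$, this is alternating least squares. Three examples with scalar blocks show what can go wrong. The computations are in the Appendix.

\begin{example}[Cycling]\label{ex:cycle}
Let $q_h=\bar q=2$ and
\[
R(x)=\big(x_1-x_4(x_2+x_3),\ \sqrt{46}\,x_1,\ \sqrt{3/2}\,(x_2-x_3)\big).
\]
From $x=(0,7,-1,1)$, the AIRLS iterates are bounded and every subproblem has a unique solution. Yet $x_4=(-1)^k$ after $k$ sweeps. Cycling of coordinate descent on other costs goes back to \citet{powell}.
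\end{example}

\begin{example}[Divergence]\label{ex:div}
Let $q_h=\bar q=2$ and $R(x)=(x_1x_2-1,\ x_2)$. Then $G$ has no minimizer, and AIRLS gives $|x_1|\to\infty$ from every point with $x_2\neq0$.
\end{example}

\begin{example}[Light tails]\label{ex:light}
Let $q_h=\bar q=4$ and $R(x)=(x,x,x-3)$. AIRLS returns $x=1$ for every $\alpha$, whereas $G$ is minimal at $3/(1+2^{1/3})$.
\end{example}

Although $G$ may have no minimizer, $L$ always has one on $\overline\M$, because its sublevel sets are compact. We therefore define stationarity on $\overline\M$. The subdifferential $\partial\ell_h(y)$ equals $\{\ell_h'(y)\}$ if $y\ne0$ or $q_h>1$. At $y=0$ it equals $\psi_h'(0)+[-\kappa_h,\kappa_h]$ if $q_h=1$, and $\R$ if $q_h<1$. We call $h$ a \emph{cusp} of $r$ if $r_h=0$ and $q_h<1$, and we set $\partial L(r)=\prod_h\partial\ell_h(r_h)$.

\begin{definition}\label{def:stat}
A vector $r\in\overline\M$ is \emph{stationary} if there are $y^j\in\R^n$ and $\lambda^j\in\R^M$ such that
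\begin{itemize}
\item[(S1)] $R(y^j)\to r$ and $(1+\|y^j\|)\,\|J(y^j)^\top\lambda^j\|\to0$;
\item[(S2)] $\dist(\lambda^j_h,\partial\ell_h(r_h))\to0$ for all $h$, and $\lambda_h^jR_h(y^j)\to0$ whenever $r_h=0$.
\end{itemize}
\end{definition}

This is a sequential optimality condition in the manner of \citet{andreani}, with the weight $1+\|y\|$ that is customary for critical points at infinity \citep{kos}.

To smooth the cost, let $\nu=4/\min\{2,q_1,\dots,q_M\}$. For $0<\sigma\le1$, define
\[
L_\sigma(r)=\sum_{h=1}^M\Big(\kappa_h(r_h^2+\sigma^\nu)^{q_h/2}+\psi_h(r_h)\Big),\qquad G_\sigma=L_\sigma\circ R .
\]
For bounded $r_h$ we have $\sigma^\nu(r_h^2+\sigma^\nu)^{q_h/2-1}\le K\sigma^{\nu\min\{1,q_h/2\}}\le K\sigma^2$. Thus $L_\sigma$ is nondecreasing in $\sigma$, and on bounded sets
\begin{equation}\label{eq:smooth}
0\le\partial_\sigma L_\sigma\le K\sigma,\qquad 0\le L_\sigma-L\le K\sigma^2 .
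\end{equation}
The derivative of $\kappa_h(y^2+\sigma^\nu)^{q_h/2}$ in $y$ is at most $\kappa_hq_h(y^2+\sigma^\nu)^{(q_h-1)/2}$ in absolute value. Consequently,
\begin{equation}\label{eq:mult}
R(y^j)\to r,\quad\sigma_j\to0,\quad\lambda^j-\nabla L_{\sigma_j}(R(y^j))\to0\qquad\Longrightarrow\qquad\text{(S2)}.
\end{equation}

The next proposition shows that Definition~\ref{def:stat} has the properties expected of a first-order condition.

\begin{proposition}\label{prop:stat}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] Every local minimizer of $L$ on $\overline\M$ is stationary.
\item[(ii)] Below any given level, $L$ takes only finitely many values at stationary points.
\item[(iii)] Suppose that $y^j\to x^\star$ in Definition~\ref{def:stat}, and that the family of gradients $\nabla R_h$, indexed by the cusps of $r$, has constant rank near $x^\star$. Then
\begin{equation}\label{eq:kkt}
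0\in J(x^\star)^\top\partial L(R(x^\star)).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $r$ minimize $L$ over the points of $\overline\M$ at distance at most $\epsilon$ from $r$. With $\sigma_j=1/j$, let $y^j$ minimize
\[
G_{\sigma_j}(x)+\|R(x)-r\|^2+\sigma_j\|x\|^2\quad\text{subject to}\quad\|R(x)-r\|\le\epsilon .
\]
Comparison with fixed feasible points shows that the upper limit of the optimal values is at most $L(r)$. Since $G_{\sigma_j}(y^j)\ge L(r)$, we get $R(y^j)\to r$ and $\sigma_j\|y^j\|^2\to0$. The constraint is eventually inactive. Then $\lambda^j=\nabla L_{\sigma_j}(R(y^j))+2(R(y^j)-r)$ satisfies $J(y^j)^\top\lambda^j=-2\sigma_jy^j$. This gives (S1), and \eqref{eq:mult} gives (S2).

(ii) The stationary points in a sublevel set of $L$ form a definable set. If $L$ took infinitely many values on it, there would be a definable curve $r(t)$ of stationary points with $L(r(t))=L_0+t$. For small $t$, the set $I=\{h:r_h(t)\ne0\}$ is constant. Select $y(t)$ and $\lambda(t)$ definably so that $\|R(y)-r\|$ and the other quantities tending to zero in (S1) and (S2) are at most
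\[
t^2\Big/\Big(1+\sum_{h\in I}|\ell_h'(r_h(t))|\Big)
\]
in absolute value. Put $w=R(y)$. By (C1), $\lambda_h\dot w_h=\ell_h'(r_h)\dot r_h+O(t^2)$ for $h\in I$, and $\lambda_h\dot w_h=O(|\lambda_hw_h|)=O(t^2)$ for $h\notin I$. Therefore
\[
t=\sum_{h\in I}\ell_h'(r_h)\dot r_h=\lambda^\top J(y)\dot y+O(t^2)=O(t^2),
\]
which is impossible.

(iii) The multipliers of the indices that are not cusps are bounded. Along a subsequence they converge to some $\lambda_h\in\partial\ell_h(r_h)$. By (S1), the distance from $\sum_{h\text{ not a cusp}}\lambda_h^j\nabla R_h(y^j)$ to the span of the cusp gradients at $y^j$ tends to zero. By the constant rank, these spans converge to the span at $x^\star$. This gives \eqref{eq:kkt}.
\end{proof}

The rank condition in (iii) holds automatically if all $q_h\ge1$, or more generally if the residuals with $q_h<1$ are affine, as for sparsity priors. If all $q_h>1$, then \eqref{eq:kkt} reads $\nabla G(x^\star)=0$.

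\section{Anchored AIRLS algorithm}\label{sec:algo}

The algorithm works in stages. A stage has a smoothing level $\sigma$, a radius $\rho$, an anchor $\bar r$ for the residuals, and an anchor $z$ with $\|z\|\le\rho$ for the parameters. For a fixed $\mu>0$, define
\begin{align*}
\Phi(x)&=G_\sigma(x)+\frac\mu2\|R(x)-\bar r\|^2+\frac{\mu}{2\rho^4}\|x-z\|^2,\\
\Psi_{\sigma,\rho}(x)&=G_\sigma(x)+\frac{\mu}{2\rho^4}\|x-\Pi_\rho x\|^2,\\
W(x)&=\operatorname{diag}\Big(\kappa_hq_h\big(R_h(x)^2+\sigma^\nu\big)^{q_h/2-1}\Big)_{h=1}^M .
\end{align*}
A \emph{sweep} is one pass over all blocks.

\begin{algorithm}[ht]
\caption{Anchored AIRLS}\label{alg}
\begin{algorithmic}[1]
\Require $\mu>0$, $x\in\R^n$, $\sigma\in(0,1]$, $\rho\ge\max\{1,\|x\|\}$
\Loop\Comment{one stage}
\State $\bar r\gets R(x)$, \quad $z\gets\Pi_\rho x$
\Repeat
\For{$i=1,\dots,n_B$}
\State $A\gets F_i^\top(W(x)+\mu I)F_i+\mu\rho^{-4}I$, \quad $d\gets-A^{-1}\nabla_{x_i}\Phi(x)$
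\State $x_i\gets x_i+\tau d$, with the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ that lowers $\Phi$ by at least $\frac\tau2d^\top Ad$
\EndFor
\Until{$\|\nabla\Phi(x)\|\le\mu\sigma\rho^{-3}$}
\State $a\gets\|R(x)-\bar r\|$, \quad $b\gets\rho^{-2}\|\Pi_\rho x-z\|$, \quad $s\gets\rho^{-2}\|x-\Pi_\rho x\|$
\State \textbf{if} $s>\rho^{1/3}b+\sigma$ \textbf{then} $\rho\gets2\rho$ \textbf{else if} $a+b\le\sigma$ \textbf{then} $\sigma\gets\sigma/2$
\State $x\gets$ a minimizer of $\Psi_{\sigma,\rho}$ among the points visited in this stage, including the first
\EndLoop
\end{algorithmic}
\end{algorithm}

For GNDs with all $q_h\le2$, the concavity of $t\mapsto t^{q_h/2}$ shows that $\tau=1$ is always accepted. The update is then
\[
x_i\gets A^{-1}\big(F_i^\top WC_i+\mu F_i^\top(C_i-\bar r)+\mu\rho^{-4}z_i\big).
\]
Dropping the terms in $\mu$ gives the AIRLS update for $\bar q=2$, up to constant factors in the weights. The radius is doubled only when the iterate leaves the ball in a nearly radial direction. The last line of a stage requires storing three points, one for each possible new pair $(\sigma,\rho)$.

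The analysis rests on three lemmas. The first bounds the work within a stage.

\begin{lemma}\label{lem:sweep}
Fix $E\ge\min L$, and let $B$ bound $\|r\|$ on $\{L\le E\}$. There are $K$ and $p$ with the following property. If $0<\sigma\le1\le\rho$, $\|\bar r\|\le B$, $\|z\|\le\rho$ and $\Phi(x)\le E$, then the sweep from $x$ is well defined, and its result $x^+$ satisfies
\[
\|\nabla\Phi(x^+)\|^2\le K(\rho/\sigma)^p\big(\Phi(x)-\Phi(x^+)\big).
\]
If all $q_h\ge2$, one can replace $\rho/\sigma$ by $\rho$.
\end{lemma}

\begin{proof}
Points with $\Phi\le E$ satisfy $\|R(x)\|\le B$ and $\|x\|\le K_0\rho^2$ for a constant $K_0$. Let $U$ be the set where $\|R(x)\|\le B+1$ and $\|x\|\le K_0\rho^2+1$. The map $R$ is polynomial, $R_h^2+\sigma^\nu\ge\sigma^\nu$, and $A\succeq\mu\rho^{-4}I$. Hence the norms of $F_i$, $A$, $A^{-1}$, $\nabla\Phi$ and $\nabla^2\Phi$ are bounded on $U$ by some $H\ge1$ that is a constant times a power of $\rho/\sigma$. If all $q_h\ge2$, a power of $\rho$ suffices.

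In a block update, $\|d\|\le H^2$ and $\|F_id\|\le H^3$. For $\tau\le H^{-3}$ the trial segment therefore lies in $U$, and $\Phi$ decreases by at least
\[
\tau d^\top Ad-\tfrac12\tau^2H\|d\|^2\ge\tfrac\tau2d^\top Ad .
\]
So the accepted step has $\tau\ge H^{-3}/2$. Put $\zeta_i=\tau d$. The update lowers $\Phi$ by at least $\|\zeta_i\|^2/(2H)$, and just before it $\|\nabla_{x_i}\Phi\|=\|Ad\|\le2H^4\|\zeta_i\|$.

Each accepted segment lies in $U$, because its endpoints do and $R$ is affine along it. Thus $\|\nabla_{x_i}\Phi(x^+)\|\le2H^4\|\zeta_i\|+H\sum_l\|\zeta_l\|$. Squaring and summing over $i$ proves the claim.
\end{proof}

The second lemma is a {\L}ojasiewicz inequality that requires no bound on $x$. It splits the gradient into a part $J^\top v$, measured in the space of residuals, and a remainder $g$ that must be small for large $x$.

\begin{lemma}\label{lem:loj}
Fix $B>0$ and $E^\star\in\R$. Call $(x,\sigma)$ \emph{$\delta$-critical} if $\|R(x)\|\le B$, $0<\sigma\le\min\{1,\delta\}$, and $\nabla G_\sigma(x)=J(x)^\top v+g$ for some $v,g$ with
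\begin{equation}\label{eq:crit}
\|v\|\le\delta,\qquad(1+\|x\|)\|g\|\le\delta(1+\|x\|)^{-1/4}+\delta^2 .
\end{equation}
There are $\epsilon,\eta,K>0$ such that every $\delta$-critical pair with $G_\sigma(x)<E^\star+\epsilon$ satisfies
\[
G_\sigma(x)-E^\star\le K\delta^{1+\eta}.
\]
\end{lemma}

\begin{proof}
For $t>0$, let $f(t)$ be the infimum of the $\delta$ for which some $\delta$-critical pair has $G_\sigma(x)=E^\star+t$. If there are no such pairs for small $t$, or if $f$ stays away from zero, the claim is immediate. Otherwise $f(t)\to0$ by definability. Select such data $x,\sigma,\delta,v,g$ definably in $t$, with $\delta(t)\le f(t)+t$, and put $w=R(x)$. Differentiating $G_{\sigma(t)}(x(t))=E^\star+t$ gives
\[
t=v^\top\dot w+\partial_\sigma L_\sigma(w)\,\dot\sigma+g^\top\dot x .
\]
We show that each term is $O(\delta t^\beta)$ for some $\beta\in(0,1)$. For the first two, this follows from (C2) and \eqref{eq:smooth}, since $w$ and $\sigma$ are bounded. If $x(t)$ is bounded near $t=0$, the third follows from (C2) and $\|g\|\le2\delta$. Otherwise $\|x(t)\|\to\infty$, and (C1) and \eqref{eq:crit} give
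\[
|g^\top\dot x|\le K\delta\big((1+\|x\|)^{-1/4}+\delta\big).
\]
The last factor is definable and tends to zero, so it is $O(t^\beta)$.

Hence $t^{1-\beta}\le K(f(t)+t)$, and so $t^{1-\beta}\le2Kf(t)$ for small $t$. Take $1+\eta=1/(1-\beta)$.
\end{proof}

The third lemma states that a nearly radial remainder must decay.

\begin{lemma}\label{lem:radial}
Fix $B>0$. Consider $x,\sigma,v$ with $\|R(x)\|\le B$, $0<\sigma\le1$ and $\|v\|\le B$, and let $g=\chi\nabla G_\sigma(x)-J(x)^\top v$ with $\chi\in\{0,1\}$. There are $K,\beta>0$ such that $\|x\|\ge K$ and $|g^\top x|\ge\frac12\|g\|\|x\|$ imply
\[
\|x\|\|g\|\le K\|x\|^{-\beta}.
\]
\end{lemma}

\begin{proof}
Fix $\chi$. Let $f(t)$ be the supremum of $\min\{1,\|x\|\|g\|\}$ over all data that satisfy the angle condition and have $\|x\|=1/t$, with $f(t)=0$ if there are none. If $f$ vanishes near $0$, we are done. Otherwise, select such data definably with $\|x\|\|g\|\ge f(t)/2$. Put $w=R(x)$ and $\omega=G_\sigma(x)$. The curves $w$, $\omega$ and $\sigma$ are bounded, so (C2) and \eqref{eq:smooth} give
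\[
g^\top\dot x=\chi\big(\dot\omega-\partial_\sigma L_\sigma(w)\,\dot\sigma\big)-v^\top\dot w=O(t^\beta).
\]
By (C3), $|g^\top\dot x|\ge(\frac12-o(1))\|g\|\|x\|$. Therefore $f(t)=O(t^\beta)$, which proves the claim.
\end{proof}

Divergence of the parameters is governed by the set
\begin{equation}\label{eq:sigma}
\Sigma=\Big\{\lim_jR(y^j)\ :\ \|y^j\|\to\infty,\ \ \dist\Big(\frac{y^j}{\|y^j\|},\range J(y^j)^\top\Big)\to0\Big\}.
\end{equation}
It depends only on $R$, and it is a variant of the set of asymptotic nonregular values studied by \citet{dias}. We can now state the main result. Let $x^0$ and $\sigma_0$ be the initial values, and let $x^k$ be the point produced by the $k$th block update, counted across all stages.

\begin{theorem}[Convergence]\label{thm:main}
Under Assumption~\ref{ass}, for every $\mu>0$ and every initialization, Algorithm~\ref{alg} is well defined, and there are $K,\gamma>0$ such that the following hold.
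\begin{itemize}
\item[(a)] There is a stationary $r^\star\in\overline\M$ with $L(r^\star)\le G_{\sigma_0}(x^0)$ and
\[
\|R(x^k)-r^\star\|\le Kk^{-\gamma}\qquad\text{for all }k\ge1 .
\]
\item[(b)] If $r^\star\notin\Sigma$, then $(x^k)$ is bounded.
\item[(c)] If $(x^k)$ is bounded, then it has a limit $x^\star$, and $\|x^k-x^\star\|\le Kk^{-\gamma}$. This limit satisfies \eqref{eq:kkt} under the rank condition of Proposition~\ref{prop:stat}(iii), and in particular when all $q_h\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
We index the quantities of stage $j\ge0$ by $j$, and write $\Psi_j=\Psi_{\sigma_j,\rho_j}$. The stage starts at $\bar x^j$, visits a set $V_j\ni\bar x^j$, and passes its stopping test at $y^j\in V_j$. It is a \emph{doubling} stage if $\rho$ is doubled, and a \emph{halving} stage if $\sigma$ is halved. Define
\[
E_j=\Psi_j(\bar x^j)+\sigma_j^2,\qquad
D_j=\begin{cases}a_j+b_j+\sigma_j+s_j&\text{in a doubling stage},\\ a_j+b_j+\sigma_j&\text{otherwise}.\end{cases}
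\]

\emph{Step 1: descent.} Since $\|z^j\|\le\rho_j$, every $x$ satisfies $\|x-z^j\|^2\ge\|x-\Pi_{\rho_j}x\|^2+\|\Pi_{\rho_j}x-z^j\|^2$. For $x\in V_j$ this gives
\begin{equation}\label{eq:desc}
\Psi_j(x)+\frac\mu2\Big(\|R(x)-\bar r^j\|^2+\rho_j^{-4}\|\Pi_{\rho_j}x-z^j\|^2\Big)\le\Phi_j(x)\le\Phi_j(\bar x^j)=\Psi_j(\bar x^j).
\end{equation}
The last line of the stage and the monotonicity of $\Psi$ in $\sigma$ and $\rho$ give
\begin{equation}\label{eq:best}
\Psi_{j+1}(\bar x^{j+1})\le\Psi_{j+1}(x)\le\Psi_j(x)\qquad(x\in V_j).
\end{equation}
By induction, $\Psi_j(\bar x^j)$ is nonincreasing and all visited points have $L(R(x))\le E_0$. Their residuals are thus bounded by some $B$. Lemma~\ref{lem:sweep} applies in every stage, and the stage ends because $\Phi_j\ge\min L$.

Let $\Delta_j=(E_j-E_{j+1})^{1/2}$. By \eqref{eq:desc} and \eqref{eq:best},
\begin{equation}\label{eq:move}
\|R(x)-\bar r^j\|+\rho_j^{-2}\|\Pi_{\rho_j}x-z^j\|\le K\Delta_j\qquad(x\in V_j).
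\end{equation}
Taking $x=y^j$ in the same two inequalities gives
\[
\Delta_j^2\ge\tfrac\mu2(a_j^2+b_j^2)+\big(\Psi_j(y^j)-\Psi_{j+1}(y^j)\big)+\big(\sigma_j^2-\sigma_{j+1}^2\big).
\]
In a doubling stage, the second term is at least $\frac{15}{32}\mu s_j^2$, and $\sigma_j<s_j$. In a halving stage, the third term equals $\frac34\sigma_j^2$. In any other stage, $\sigma_j<a_j+b_j$. So in all cases
\begin{equation}\label{eq:DDelta}
0<\sigma_j\le D_j\le K\Delta_j .
\end{equation}
Hence $E_j$ decreases strictly to a limit $E^\star\ge\min L$, and $\sum_j\Delta_j^2<\infty$. In particular $D_j\to0$ and $\sigma_j\to0$. Put $e_j=E_j-E^\star>0$.

\emph{Step 2: the end points are nearly critical.} We have $\nabla G_{\sigma_j}(y^j)=J(y^j)^\top v^j+g^j$, where
\begin{equation}\label{eq:vg}
v^j=-\mu\big(R(y^j)-\bar r^j\big),\qquad g^j=\nabla\Phi_j(y^j)-\mu\rho_j^{-4}(y^j-z^j).
\end{equation}
Dropping the index $j$, the definitions and the stopping test give
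\[
\|v\|\le\mu D,\qquad\|g\|\le\mu\rho^{-2}(\sigma+b+s),\qquad1+\|y\|\le2\rho+\rho^2s,\qquad b\le2/\rho .
\]
There are three cases.
\begin{itemize}
\item If $s\le2D$ and $\rho D\le1$, then $\|g\|\le3\mu\rho^{-2}D$ and $1+\|y\|\le4\rho$. So $(1+\|y\|)^{5/4}\|g\|\le17\mu D$.
\item If $s\le2D$ and $\rho D>1$, then $\|g\|\le3\mu\rho^{-2}D$ and $1+\|y\|\le4\rho^2D$. So $(1+\|y\|)\|g\|\le12\mu D^2$.
\item If $s>2D$, the stage is not a doubling stage, so $s\le\rho^{1/3}b+\sigma$. Since $\sigma<s/2$, we get $s\le2\rho^{1/3}b$. Thus $s\le2\rho^{1/3}D$ and $s\le4\rho^{-2/3}$, which together give $s^3\le16D^2$. Also $\|g\|\le3\mu\rho^{-5/3}D$ and $1+\|y\|\le6\rho^{4/3}$. So $(1+\|y\|)^{5/4}\|g\|\le30\mu D$.
\end{itemize}
Therefore $(y^j,\sigma_j)$ is $\delta_j$-critical with $\delta_j=\max\{1,30\mu\}D_j$. Since $D_j$ is bounded, we also have $s_j^2\le KD_j^{4/3}$. By \eqref{eq:desc} and \eqref{eq:best},
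\begin{equation}\label{eq:sandwich}
E_{j+1}-\tfrac\mu2s_j^2-\sigma_j^2\le G_{\sigma_j}(y^j)\le E_j .
\end{equation}
Hence $G_{\sigma_j}(y^j)\to E^\star$, and Lemma~\ref{lem:loj} applies for large $j$. After decreasing $\eta$ to at most $1/3$ and increasing $K$, we obtain
\begin{equation}\label{eq:kl}
e_{j+1}\le KD_j^{1+\eta}\qquad\text{for all }j .
\end{equation}

\emph{Step 3: convergence of the residuals.} Let $\theta=1/(1+\eta)$. By \eqref{eq:DDelta} and \eqref{eq:kl}, $e_l^\theta\le K\Delta_{l-1}$ for $l\ge1$. The concavity of $t\mapsto t^{1-\theta}$ then gives
\[
2\Delta_l-\Delta_{l-1}\le\frac{\Delta_l^2}{\Delta_{l-1}}\le K\,\frac{e_l-e_{l+1}}{e_l^\theta}\le K\big(e_l^{1-\theta}-e_{l+1}^{1-\theta}\big).
\]
Summing over $l>j$ and using $\Delta_j\le e_j^{1/2}\le Ke_j^{1-\theta}$ yields $\sum_{l\ge j}\Delta_l\le Ke_j^{1-\theta}$.

If $l$ is the last halving stage before $j$, then $D_l\le2\sigma_l=4\sigma_j$ and $e_j\le e_{l+1}$. If there is no such stage, then $\sigma_j=\sigma_0$. In both cases \eqref{eq:kl} leads to
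\begin{equation}\label{eq:tail}
e_j\le K\sigma_j^{1+\eta},\qquad\sum_{l\ge j}\Delta_l\le K\sigma_j^\eta .
\end{equation}
Since $\bar x^{j+1}\in V_j$, \eqref{eq:move} gives $\|\bar r^{j+1}-\bar r^j\|\le K\Delta_j$. So $\bar r^j$ has a limit $r^\star$, and
\begin{equation}\label{eq:resrate}
\|R(x)-r^\star\|\le K\sigma_j^\eta\qquad(x\in V_j).
\end{equation}
It follows that $L(r^\star)=\lim G_{\sigma_j}(y^j)=E^\star=\lim\Psi_j(\bar x^j)\le G_{\sigma_0}(x^0)$.

Let $\lambda^j=\nabla L_{\sigma_j}(R(y^j))-v^j$, so that $J(y^j)^\top\lambda^j=g^j$. Since $\delta_j\to0$, \eqref{eq:crit} gives (S1), and \eqref{eq:mult} gives (S2). Thus $r^\star$ is stationary.

\emph{Step 4: the radius.} In a doubling stage, $\|y^j\|=\rho_j+\rho_j^2s_j$, and \eqref{eq:vg} can be written as
\begin{equation}\label{eq:radial}
g^j=-\mu\rho_j^{-2}s_j\Big(\frac{y^j}{\|y^j\|}+\xi^j\Big),\qquad\|\xi^j\|\le\frac{b_j+\sigma_j/\rho_j}{s_j}\le\rho_j^{-1/3}.
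\end{equation}
Recall that $g^j\in\range J(y^j)^\top$. So if there are infinitely many doubling stages, then $(x^k)$ is unbounded and $r^\star\in\Sigma$.

Suppose instead that $\rho_j$ equals a constant $\rho$ for large $j$. Then $z^{j+1}=\Pi_\rho\bar x^{j+1}$. By \eqref{eq:move} and \eqref{eq:tail}, $z^j$ has a limit $x^\star$, and $\|\Pi_\rho x-x^\star\|\le K\sigma_j^\eta$ for $x\in V_j$. For such $x$, \eqref{eq:desc} also gives
\[
\frac\mu{2\rho^4}\|x-\Pi_\rho x\|^2\le E_j-L(R(x))=e_j+L(r^\star)-L(R(x)).
\]
The function $L$ is H\"older continuous on bounded sets. By \eqref{eq:tail} and \eqref{eq:resrate}, there is therefore $\eta'>0$ with
\begin{equation}\label{eq:parrate}
\|x-x^\star\|\le K\sigma_j^{\eta'}\qquad(x\in V_j).
\end{equation}
In particular $y^j\to x^\star$, so Proposition~\ref{prop:stat}(iii) applies. This proves the theorem except for the rates.

\emph{Step 5: counting the updates.} In a doubling stage with $\rho_j\ge27$, \eqref{eq:radial} gives
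\[
|(g^j)^\top y^j|\ge\tfrac12\|g^j\|\|y^j\|,\qquad\|y^j\|\|g^j\|\ge\tfrac23\mu s_j^2\ge\tfrac23\mu\sigma_j^2 .
\]
If $\rho_j$ is large enough, Lemma~\ref{lem:radial} with $\chi=1$ yields $\sigma_j^2\le K\rho_j^{-\beta}$. Since $\sigma_j$ is nonincreasing, it follows that $\rho_j\le K\sigma_j^{-2/\beta}$ in every stage.

Let $N_j$ be the number of sweeps in stage $j$. All but the last fail the stopping test. By Lemma~\ref{lem:sweep}, each of these lowers $\Phi_j$ by at least $c(\sigma_j/\rho_j)^p\sigma_j^2\rho_j^{-6}$. By \eqref{eq:desc} and \eqref{eq:best}, the total decrease of $\Phi_j$ in the stage is at most $\Delta_j^2$. Using \eqref{eq:DDelta} for the last sweep, we get
\begin{equation}\label{eq:count}
N_j\le K(\rho_j/\sigma_j)^p\rho_j^6\,\sigma_j^{-2}\Delta_j^2 .
\end{equation}
Hence $\sum_{l\le j}N_l\le K\sigma_j^{-p'}$ for some $p'>0$. If $x^k$ is produced in stage $j$, this means $\sigma_j\le Kk^{-1/p'}$. The rates now follow from \eqref{eq:resrate} and \eqref{eq:parrate}.
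\end{proof}

The constants $K$ and $\gamma$ may depend on the problem, on $\mu$ and on the initialization. The proof does not compute them, and the algorithm does not use them.

\section{Boundedness and optimality of the estimates}\label{sec:bounded}

By Theorem~\ref{thm:main}, the parameters can fail to converge only if $r^\star\in\Sigma$. To bound the size of this set, we use the Sard theorem of \citet{kos}. It states that for a polynomial map $P:\R^n\to\R^m$, the limits of $P(y^j)$ along sequences with
\begin{equation}\label{eq:kos}
\|y^j\|\to\infty,\qquad\|y^j\|\min_{\|\phi\|=1}\|DP(y^j)^\top\phi\|\to0
\end{equation}
form a semialgebraic set of dimension less than $m$.

\begin{theorem}\label{thm:sigma}
The set $\Sigma$ is a semialgebraic subset of $\overline\M$. It is empty or has dimension strictly smaller than $\dim\M$.
\end{theorem}

\begin{proof}
Definition \eqref{eq:sigma} is a first-order formula with polynomial data, so $\Sigma$ is semialgebraic. Let $m=\dim\M$. If $m=0$, then $J=0$ and $\Sigma$ is empty. Let $m\ge1$ and suppose that $\dim\Sigma=m$.

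Outside a subset of lower dimension, $\overline\M$ is locally the graph of a $C^1$ function of $m$ of the coordinates. So there is an open set $O\subset\R^M$ such that $\overline\M\cap O$ is such a graph, is nonempty, and is contained in $\Sigma$. Let $\pi$ be the projection on these coordinates, and put $P=\pi R$. On $R^{-1}(O)$, the map $R$ is a $C^1$ function of $P$. There we have $\range J^\top=\range DP^\top$.

Take $r\in\overline\M\cap O$ and a sequence $y^j$ as in \eqref{eq:sigma}. For large $j$ there is a unit vector $\phi^j$ such that $g^j=DP(y^j)^\top\phi^j=J(y^j)^\top\pi^\top\phi^j$ satisfies $|(g^j)^\top y^j|\ge\frac12\|g^j\|\|y^j\|$. Lemma~\ref{lem:radial} with $\chi=0$ gives \eqref{eq:kos}. Thus every point of the open set $\pi(\overline\M\cap O)$ is a limit of the kind considered in the Sard theorem, a contradiction.
\end{proof}

The set $\Sigma$ is clearly empty if $G$ is coercive. It can also be empty when symmetries make the level sets unbounded. The tool for this is the balancing condition of \citet{kempfness}.

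\begin{lemma}\label{lem:sym}
Let $\Xi$ be a matrix with $J(x)\Xi x=0$ for all $x$. If $y^j$ is a sequence as in \eqref{eq:sigma} and $y^j/\|y^j\|\to u$, then $u^\top\Xi u=0$.
\end{lemma}

\begin{proof}
The vector $\Xi y^j/\|y^j\|$ is bounded and orthogonal to $\range J(y^j)^\top$. Its inner product with $y^j/\|y^j\|$ therefore tends to zero.
\end{proof}

For instance, this lemma gives $\Sigma=\emptyset$ in Example~\ref{ex:cycle} (see the Appendix). On that problem Algorithm~\ref{alg} converges from every initial point.

We turn to optimality. For $\bar q=2$ and a likelihood with a single critical point, \citet[Theorem 2]{brouillon} state a suboptimality bound $\sum_h\alpha^{q_h/2}$ for the fixed points of AIRLS. Algorithm~\ref{alg} has no such smoothing error.

\begin{corollary}\label{cor:opt}
Under Assumption~\ref{ass}, there is $\epsilon>0$ such that $G_{\sigma_0}(x^0)<\inf G+\epsilon$ implies $G(x^k)\to\inf G$. If $\Sigma=\emptyset$, all $q_h\ge1$, and \eqref{eq:kkt} has at most one solution, then $x^k$ converges to the minimizer of $G$ from every initial point.
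\end{corollary}

\begin{proof}
By Proposition~\ref{prop:stat}(ii), some interval $(\inf G,\inf G+\epsilon)$ contains no stationary value. The first claim then follows from Theorem~\ref{thm:main}(a). Under the additional hypotheses, every run converges to the one solution of \eqref{eq:kkt}. Runs covered by the first claim exist, so this solution minimizes $G$.
\end{proof}

\section{Convergence speed}\label{sec:speed}

For smooth costs satisfying a local Polyak--{\L}ojasiewicz inequality, anchoring preserves the usual linear rate.

\begin{proposition}\label{prop:linear}
In Theorem~\ref{thm:main}(c), suppose that all $q_h\ge2$ and that $G(x)-G(x^\star)\le K\|\nabla G(x)\|^2$ near $x^\star$. Then $\|x^k-x^\star\|\le Ke^{-ck}$.
\end{proposition}

\begin{proof}
Here $\nu=2$, and differentiation in $\sigma$ gives $\|\nabla G_\sigma-\nabla G\|\le K\sigma$ on bounded sets. Since $\rho_j$ and $y^j$ are bounded, Step~2 gives $s_j+\|\nabla G(y^j)\|\le KD_j$. By \eqref{eq:smooth}, \eqref{eq:sandwich} and the hypothesis, $e_{j+1}\le KD_j^2$. In particular, $e_{l+1}\le K\sigma_{l+1}^2$ for every halving stage $l$.

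By the last statement of Lemma~\ref{lem:sweep}, \eqref{eq:count} improves to $N_j\le K\sigma_j^{-2}\Delta_j^2$. The stages after $l$, up to and including the next halving stage, therefore contain at most $K\sigma_{l+1}^{-2}e_{l+1}\le K$ sweeps. So $\sigma$ decays exponentially in $k$, and \eqref{eq:parrate} concludes the proof.
\end{proof}

\citet{brouillon} observed superlinear convergence in an experiment. The next result shows that neither a linear rate nor a fixed power law can hold throughout the class, however the block updates are chosen.

\begin{proposition}\label{prop:lower}
Let $N\ge1$, let the blocks be the scalars $w,u_0,\dots,u_N$, and let
\[
R=\big(w,\ u_1w-1,\ \dots,\ u_Nw-1,\ u_1\cdots u_N\,(u_0w-1)\big).
\]
Then $0\in\overline\M\setminus\M$. Every sequence $(x^k)$ whose consecutive terms differ in at most one block satisfies $\sum_k\|R(x^k)\|^{N+1}=\infty$.
\end{proposition}

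\begin{proof}
Taking $u_i=1/w$ and $w\to0$ shows that $0\in\overline\M$. The first two residuals cannot vanish together, so $0\notin\M$.

Let $\epsilon_k=\|R(x^k)\|$ and suppose that the sum is finite. For large $k$ we have $|w^k|\le\epsilon_k\le1/2$, and hence $|u_i^k|\ge1/(2\epsilon_k)$ for $i\ge1$. The last residual gives $|u_0^kw^k-1|\le2^N\epsilon_k^{N+1}$. So the numbers $|\log(u_0^kw^k)|$ are eventually defined and summable. Whenever $w$ changes, $u_0$ does not. Therefore
\[
\big|\log|w^{k+1}|-\log|w^k|\big|\le|\log(u_0^{k+1}w^{k+1})|+|\log(u_0^kw^k)| .
\]
It follows that $\log|w^k|$ converges, which contradicts $w^k\to0$.
\end{proof}

This bound applies to Algorithm~\ref{alg}. With Gaussian densities and an initialization as in Corollary~\ref{cor:opt}, we have $r^\star=0$. In each stage, delete the iterates that come after the restart point. What remains changes one block at a time, and it is infinite because $0\notin\M$. Hence $\gamma\le1/(N+1)$ in Theorem~\ref{thm:main}(a) for this problem.

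\section{Applications}\label{sec:appl}

We apply the results to three families of models. The densities may be any that satisfy Assumption~\ref{ass}.

\subsection{System identification with errors in variables}

Consider $R(X_0,X_1)=(Z_2-X_1X_0,\ X_1-Z_1)$, where $Z_1$ and $Z_2$ contain noisy state measurements. By Theorem~\ref{thm:main}(a), the filtered states $X_1$ and the predictions $X_1X_0$ always converge. The system matrix $X_0$ converges as well if the limit of $X_1$ has full column rank. It also converges if each of its entries has a GND prior, since $G$ is then coercive.

\subsection{Low-rank matrix and tensor regressions}

Take a tree whose vertices are the blocks, and attach a Euclidean space $V_e$ to each edge $e$. Let the block $x_i$ be a tensor in $\R^{m_i}\otimes\bigotimes_{e\ni i}V_e$. Let $T(x)\in\bigotimes_i\R^{m_i}$ be the contraction of the blocks over all edges. This covers products of two or more matrices, rank-one tensors, and the Tucker, tensor-train and hierarchical Tucker formats. As soon as the tree has an edge, the cost is not coercive.

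\begin{corollary}\label{cor:tree}
Let $R(x)=Z-\mathcal S\,T(x)$, where $\mathcal S$ is linear and $\mathcal S\,T(x)=0$ implies $T(x)=0$. Then $\Sigma=\emptyset$. Hence, for all data $Z$ and every initialization, the parameters of Algorithm~\ref{alg} converge at a rate $O(k^{-\gamma})$.
\end{corollary}

\begin{proof}
Suppose that $y^j$ is as in \eqref{eq:sigma}, and pass to a subsequence with $y^j/\|y^j\|\to u$. Since $T$ is homogeneous and $R(y^j)$ is bounded, $\mathcal S\,T(u)=0$. Thus $T(u)=0$.

Let $e=\{i,i'\}$ be an edge, and let $U_{i,e}$ be the unfolding of $u_i$ whose rows are indexed by $e$. For a symmetric matrix $\Gamma$, applying $\exp(t\Gamma)$ to block $i$ and $\exp(-t\Gamma)$ to block $i'$ along $e$ leaves $T$ unchanged. Lemma~\ref{lem:sym}, applied for every $\Gamma$, gives
\[
U_{i,e}U_{i,e}^\top=U_{i',e}U_{i',e}^\top .
\]
These are the equations of the minimal canonical form of \citet{acuaviva}. Taking traces shows that all blocks of $u$ have the same norm, so none is zero. Moreover, the two unfoldings have the same column space. Replacing each $V_e$ by this space, we may assume that all unfoldings have full row rank.

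Now choose a root. Every other block defines an injective linear map from the space of its parent edge to the product of its remaining spaces. The tensor $T(u)$ is obtained from the nonzero root block by applying these maps one after another. Hence $T(u)\ne0$, a contradiction.
\end{proof}

The hypothesis on $\mathcal S$ holds for every injective design. The corollary allows overestimated ranks and rank-deficient limits.

\subsection{Tensor approximation without a best approximation}

Let $R(x)=Z-\sum_{l=1}^{N}x_{1,l}\otimes\cdots\otimes x_{n_B,l}$, where block $i$ consists of the vectors $x_{i,l}$. For $n_B\ge3$ and $N\ge2$, a best approximation need not exist, and the factors of every minimizing sequence then diverge \citep{desilva}. Theorem~\ref{thm:main} still applies. For every $Z$, every order, every rank and every initialization, the fitted tensors converge at a power-law rate to a tensor of border rank at most $N$, whose residual is stationary. By Theorem~\ref{thm:sigma}, the factors converge too unless this tensor lies in a subset of lower dimension. This subset does not depend on $Z$, because $J$ does not.

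\section{Conclusions}\label{sec:concl}

AIRLS need not converge under the multiaffine and GND assumptions alone. Its anchored version has convergent residuals under weaker assumptions, with a rate and with a limit that is stationary for the exact likelihood. Its parameters converge unless that limit lies in an exceptional set, which is empty for many low-rank models.

The guarantees are first-order, and global optimality requires further hypotheses such as those of Corollary~\ref{cor:opt}. We have not tested the algorithm numerically. Explicit values of $\gamma$ for particular models, and densities that vanish on part of the real line, are left open.

\section*{Appendix}

\subsection*{Details of Example~\ref{ex:cycle}}

Suppose that a sweep starts with $(x_2,x_3)=(7t,-t)$, $t\ne0$, and $x_4=\varepsilon\in\{-1,1\}$. The first update minimizes $(x_1-6\varepsilon t)^2+46x_1^2$, which gives $x_1=6\varepsilon t/47$. The second minimizes
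\[
(53t/47-x_2)^2+\tfrac32(x_2+t)^2,
\]
which gives $x_2=-7t/47$. The third minimizes
\[
(13t/47-x_3)^2+\tfrac32(x_3+7t/47)^2,
\]
which gives $x_3=t/47$. The fourth gives $x_4=x_1/(x_2+x_3)=-\varepsilon$. A sweep therefore maps $(t,\varepsilon)$ to $(-t/47,-\varepsilon)$.

To see that $\Sigma=\emptyset$, let $u$ be a limit of $y^j/\|y^j\|$ for a sequence as in \eqref{eq:sigma}. Since the residuals are bounded, $u_1=0$, $u_2=u_3$ and $u_4(u_2+u_3)=0$. The linear map $\Xi x=(0,\ x_2+x_3,\ x_2+x_3,\ -2x_4)$ satisfies $J(x)\Xi x=0$. Lemma~\ref{lem:sym} then gives $(u_2+u_3)^2=2u_4^2$. These equations force $u=0$, although $\|u\|=1$.

\subsection*{Details of Examples~\ref{ex:div} and \ref{ex:light}}

In Example~\ref{ex:div}, $R(t,1/t)\to0$ as $t\to\infty$, but $R$ never vanishes. So $G$ has no minimizer. The updates are $x_1\gets1/x_2$ and $x_2\gets x_1/(1+x_1^2)$. Each sweep after the first thus replaces $x_1$ by $x_1+1/x_1$, which increases $x_1^2$ by more than $2$.

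In Example~\ref{ex:light}, all weights equal $4$, so AIRLS returns the mean of $0$, $0$ and $3$. The minimizer of $2x^4+(x-3)^4$ instead solves $2x^3=(3-x)^3$.

\end{document}
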